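# Bit-Reversed Views Attain the Minimal Sampling Rate for Partially Separable Dynamic Tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** In time-sequential tomography, each frame of a moving object is seen from one angle, and the order of the angles is fixed before the temporal model is tuned. RED-PSM uses the bit-reversed order for every model, on numerical evidence. We ask how many views this choice wastes, and prove that asymptotically it wastes none. An object with $K$ temporal functions cannot be resolved to spatial degree $n-1$ from fewer than $Kn$ views in any order. We show that $P$ bit-reversed views resolve it stably whenever $Kn\le(1-\epsilon)P$ and $P$ is a large power of two. This holds for DCT bases of all dimensions at once, for arbitrary analytic temporal functions, and for cubic splines. The underlying fact is that the infinite Hammersley set samples stably every compact planar spectrum of area less than its density. In contrast, every constant-increment order, including the golden angle, needs $\sqrt5$ times the minimal number of views for some models.

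## I. Introduction

A dynamic object observed through one projection per frame can only be recovered with the help of a temporal model. RED-PSM [1] uses a partially separable model (PSM) [2], with temporal functions drawn from a DCT-II or cubic spline space. The rank, the type of space and its dimension change from one experiment to the next. The views are always taken in bit-reversed order.

Bit reversal was designed for none of these models. It spreads the angles evenly over dyadic time windows, which suits an object that is constant on such windows. For a smooth temporal basis, one would expect to pay a constant factor in the number of views. This paper shows that the factor is one.

### A. Proposed Approach

Arguments based on evenly spread points cannot give this result. Golden-angle points are also evenly spread, and the result is false for them. We use instead the binary carries: the same long block of the bit-reversed pattern can be continued in two slightly different ways.

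Above the minimal rate, the samples of a bandlimited function satisfy linear relations. We turn such a relation into a one-sided prediction rule: a function that vanishes on a long block is exponentially small at a sample point beyond it. The rule applies to the continuation that was not taken. Using all scales, we find that a function with zero samples has zeros of infinite order, and so vanishes.

### B. Previous Work

*1) View ordering:* Willis and Bresler [3] designed optimal schedules for bandlimited objects, matched to a given bandwidth. Golden-angle [4] and bit-reversed [5] orders are used when the temporal resolution is to be chosen afterwards.

The closest work is by Iskender, Klasky and Bresler [6]. They proved that the PSM measurement matrix has full rank for almost all temporal functions, given enough distinct angles. That result does not distinguish between orders, cover a prescribed basis, or bound the conditioning. For 342 unknowns and 512 views, they measured condition numbers of $11.7$ for bit reversal, $103.2$ for the best of 1000 random orders, and $4.2\cdot10^{16}$ for the progressive order.

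*2) Sampling theory:* The bit-reversed time-angle pairs form the Hammersley net. Temlyakov [7] showed that nets discretize trigonometric polynomials on frequency boxes of all shapes, with a large constant oversampling factor.

Landau's density bound [8] gives the minimal rate for bandlimited functions. Sets that work for every compact spectrum below this bound are called universal. Olevskii and Ulanovskii [9] constructed such sets, and Matei and Meyer [10] proved that simple quasicrystals are universal; see also [11]. The infinite Hammersley set is not a quasicrystal in their sense, and is not even uniformly separated. We know of no earlier result placing it at the Landau rate.

Our proofs use Beurling's method of weak limits [12]. The change of variable in Lemma 6 is the one behind the Kaiser window. The valuation argument for Theorem 3(i) is in the spirit of the proof of Chebotarev's theorem in [13].

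### C. Contributions

**1.** The unmodified bit-reversed order is stable at every rate above the minimal one, for both temporal bases used in [1] and for all analytic ones (Theorem 1).

**2.** The Hammersley set is a universal sampling set (Theorem 2).

**3.** At exactly the minimal rate, the DCT system is invertible but not uniformly stable. Constant-increment orders lose a factor of at least $\sqrt5$ (Theorem 3).

## II. Problem Statement

Let $\mathbb D$ be the unit disc and let $\mathcal U$ be a finite-dimensional space of continuous functions on $[0,1]$. Complex values are allowed. The objects are
$$f(\mathbf x,t)=\sum_k\Lambda_k(\mathbf x)\psi_k(t),\qquad \Lambda_k\in L^2(\mathbb D),\quad\psi_k\in\mathcal U.$$
For $p=\sum_jp_j2^j$ with binary digits $p_j$, put $\phi(p)=\sum_jp_j2^{-j-1}$. Throughout, $P$ is a power of two. The data are the projections $R_{\theta_p}f(\cdot,t_p)$ for $0\le p<P$, where $t_p=(p+\frac12)/P$. The *bit-reversed order* is $\theta_p=\pi\phi(p)$.

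We give projections the usual weighted norm $\|g\|^2=\int_{-1}^1|g(s)|^2(1-s^2)^{-1/2}ds$. The energies of the acquired data and of the complete dynamic sinogram are
$$\mathcal D(f)=\frac1P\sum_p\|R_{\theta_p}f(\cdot,t_p)\|^2,\qquad \mathcal E(f)=\frac1\pi\int_0^1\!\!\int_0^\pi\|R_\theta f(\cdot,t)\|^2\,d\theta\,dt.$$
Let $Q_n$ project each frame orthogonally onto the polynomials of degree less than $n$. We ask when one view per frame is as good as all views, in the sense that every object satisfies
$$A\,\mathcal E(Q_nf)\le\mathcal D(Q_nf)\le B\,\mathcal E(Q_nf).\tag{1}$$

## III. The PSM in the Projection Domain

Write $e(x)=e^{2\pi\mathrm ix}$ and $\mathcal T_n=\operatorname{span}\{e(ly):0\le l<n\}$. Let $U_j$ be the Chebyshev polynomials of the second kind, and put $h_j(t,\theta)=\int R_\theta f(\cdot,t)(s)\,U_j(s)\,ds$. The following facts are classical [14], [15].

- $\|R_\theta f(\cdot,t)\|^2=\frac2\pi\sum_j|h_j(t,\theta)|^2$.
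- As a function of $\theta$, $h_j$ has frequencies $-j,-j+2,\dots,j$, and every such trigonometric polynomial occurs.
- The $h_j$ depend on mutually orthogonal components of the frame. The projection $Q_n$ keeps those with $j<n$ and removes the others.

Hence $e(jy/2)h_j(t,\pi y)$ ranges over $\mathcal U\otimes\mathcal T_{j+1}$, and (1) is equivalent to the following property.

**Definition 1 (Stability).** An order of $P$ views is *$(A,B)$-stable for $(\mathcal U,n)$* if every $F\in\mathcal U\otimes\mathcal T_n$ satisfies
$$A\|F\|^2_{L^2([0,1]^2)}\le\frac1P\sum_p|F(t_p,\theta_p/\pi)|^2\le B\|F\|^2_{L^2([0,1]^2)}.\tag{2}$$

Counting dimensions shows that $A>0$ requires $P\ge n\dim\mathcal U$, in any order. We also have $\mathcal D(Q_nf)\le\mathcal D(f)$, so the object itself need not have limited resolution.

## IV. Stability Analysis

The DCT-II space is $\mathcal C_d=\operatorname{span}\{\cos\pi kt:0\le k<d\}$.

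**Theorem 1.** *Let $\epsilon>0$, and let $\mathcal F$ be one of the following families of temporal spaces:*

*(a) all the spaces $\mathcal C_d$, $d\ge1$;*

*(b) all subspaces of a fixed finite-dimensional space of functions analytic on $[0,1]$;*

*(c) a single space of $C^2$ cubic splines, of dimension $d$, whose $d-3$ knot intervals have length at least $1/d$, as they do for uniform knots.*

*There are $A,B,P_0>0$, depending only on $\epsilon$ and $\mathcal F$, such that the bit-reversed order is $(A,B)$-stable for $(\mathcal U,n)$ whenever*
$$\mathcal U\in\mathcal F,\qquad P\ge P_0,\qquad n\dim\mathcal U\le(1-\epsilon)P.$$

For the parametrization $\Psi=UZ$ of [1], with a fixed DCT basis $U$, part (b) says that the rank $K$ sets the rate, uniformly in $Z$.

The theorem also applies when $Z$ is unknown. Let $f$ and an estimate $\hat f$ have rank at most $K$, with temporal functions in a fixed $\mathcal C_d$. Their difference has at most $\min(d,2K)$ temporal functions. So for large $P$ with $n\min(d,2K)\le(1-\epsilon)P$,
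$$\mathcal E\big(Q_n(\hat f-f)\big)\le A^{-1}\mathcal D(\hat f-f).$$
Any estimate that fits the data is therefore accurate at resolution $n$, whichever denoiser or stationary point produced it.

For the infinite pattern, extend $\phi$ by the same formula to the 2-adic integers $\mathbb Z_2\supset\mathbb Z$. Spectra are taken with respect to the characters $e(\xi\cdot z)$.

**Theorem 2.** *For every compact $S\subset\mathbb R^2$ of area $|S|<1$, there are $A,B>0$ such that*
$$A\|F\|_2^2\le\sum_{u,v\in\mathbb Z}\big|F\big(u+\phi(\omega_2+v),\ v+\phi(\omega_1+u)\big)\big|^2\le B\|F\|_2^2$$
*for all $\omega\in\mathbb Z_2^2$ and all $F\in L^2(\mathbb R^2)$ with spectrum in $S$.*

These points have density one, so the threshold is optimal [8]. The spectrum may be disconnected, as it is for nearly periodic motion.

The last result shows that the margin $\epsilon$ is needed, and that the usual alternative to bit reversal fails.

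**Theorem 3.** *Let $A$ and $B$ be the best constants in (2) for $(\mathcal C_d,n)$.*

*(i) For the bit-reversed order with $dn=P\ge8$, we have $0<A\le C/\min(d,n)^2$, where $C$ is absolute.*

*(ii) Let $\theta_p=\pi\alpha p$ with any real $\alpha$, and let $\lambda>1/\sqrt5$. There is a sequence of triples with $d,n\to\infty$ and $dn\le\lambda P$ along which $B/A$ grows faster than every power of $P$.*

The proofs are in the Supplementary Material.

## V. Conclusions

Bit reversal asymptotically attains the minimal number of views for each of these temporal models, although it is fixed without knowledge of any of them. No constant-increment order does so.

The lower bounds in Theorems 1 and 2 come from compactness, so we obtain no numerical values for $A$ or $P_0$. Effective constants, and uniformity in the number of spline knots, remain open. The analysis assumes a continuous parallel-beam detector.

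## Supplementary Material

### A. Limiting sampling schemes

Let $\mu$ be the Haar probability measure on $\mathbb Z_2^\nu$, where $\nu\in\{1,2\}$. Under $\mu$ the digits are independent fair bits. The map $\phi$ is continuous, sends $\mu$ to Lebesgue measure, and is injective modulo 1 on $\mathbb Z_2\setminus\mathbb Z$. It satisfies
$$\phi(j+2^r\zeta)=\phi(j)+2^{-r}\phi(\zeta),\qquad 0\le j<2^r.\tag{3}$$

For compact $S\subset\mathbb R^\nu$, let $\mathcal B(S)$ be the bounded continuous functions $F:\mathbb R^\nu\to\mathbb C^K$ with spectrum in $S$. They are entire, satisfy $|F(z)|\le e^{C_S|\operatorname{Im}z|}\|F\|_\infty$, and are $C_S\|F\|_\infty$-Lipschitz on $\mathbb R^\nu$ by Bernstein's inequality. Bounded sequences have subsequences converging locally uniformly in $\mathcal B(S)$. A *test function* is a member of $\mathcal B(S)$ that is $O(\prod_i(1+|z_i|)^{-2})$.

For $0<\delta\le1$, put $S_\delta=S+[-\delta,\delta]^\nu$ and
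$$w_m(x)=\Big(\frac{\sin(\pi\delta x/m)}{\pi\delta x/m}\Big)^m,\qquad |w_m(x)|\le\min\Big(1,\frac m{\delta|x|}\Big)^m.\tag{4}$$
The spectrum of $w_m$ lies in $[-\delta/2,\delta/2]$.

A *scheme* assigns to $F$ samples $F_{\omega,\sigma}[k]$, $k\in\mathbb Z^\nu$, taken at locations $z_k$. Here $\omega\in\mathbb Z_2^\nu$, and the *offset* $\sigma$ lies in a fixed interval $J=(-\rho,\rho)$.

In the **planar scheme**, $\nu=2$, $K=1$ and $\Omega=\mathbb Z_2^2$. For $k=(u,v)$,
$$z_k=(x_k,y_k)=\big(u+\phi(\omega_2+v),\ v+\phi(\omega_1+u)+\sigma\big),\qquad F_{\omega,\sigma}[k]=F(z_k).$$

In a **line scheme**, $\nu=1$, $S$ is an interval, and $z_k=x_k=k$. We are given disjoint open and closed sets $\Omega_1,\dots,\Omega_s\subset\mathbb Z_2$, with union $\Omega$. We are also given $\mathbb C^K$-valued functions $\psi^i$, holomorphic near the closed complex $20\rho$-neighborhood of $[0,1]$. Then
$$F_{\omega,\sigma}[k]=F(k)\cdot\psi^i\big(\phi(\omega+k)+\sigma\big)\qquad\text{if }\omega+k\in\Omega_i,$$
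and the sample is zero if $\omega+k\notin\Omega$. We need three line schemes.

- (L1) $s=1$, $\Omega=\mathbb Z_2$, and the entries of $\psi^1$ are linearly independent.
- (L2) $\psi^i(y)=(y,y^2,y^3,\mathbf e_i)$, where $\mathbf e_i$ is the $i$th coordinate vector of $\mathbb C^s$.
- (L3) $\psi^i(y)=\big(1,y,y^2,y^3,((y-\xi_j)^3\mathbf 1_{i>j})_{1\le j<s}\big)$, with real knots $\xi_j$.

Call $S$ *subcritical* if $K|S|<\mu(\Omega)$ and, for line schemes, $|S|<\min_i\mu(\Omega_i)$. This property passes to $S_\delta$ for small $\delta$.

Every scheme is covariant:
$$F_{\omega,\sigma}[k+j]=\big(F(\cdot+j)\big)_{\omega+j,\sigma}[k].$$
Let $E_\sigma(S)$ be the set of $\omega$ for which some $F\in\mathcal B(S)$ satisfies
$$F_{\omega,\sigma}=0,\qquad\|F\|_\infty\le1,\qquad\max_{[0,1]^\nu}|F|\ge\tfrac12.\tag{5}$$
This set is closed. It is empty if and only if there is a constant $C$ with
$$\|F\|_\infty\le C\sup_k|F_{\omega,\sigma}[k]|\qquad\text{for all }\omega\text{ and all }F\in\mathcal B(S).\tag{6}$$
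Indeed, (6) excludes (5). If (6) fails, normalize a sequence of counterexamples, translate near-maxima into $[0,1]^\nu$ by covariance, and take a limit to get (5). When (6) holds, we say that $S$ is *sampled at offset $\sigma$*.

**Proposition 4.** *In the planar scheme and in (L1)–(L3), every subcritical $S$ is sampled at offset $0$.*

### B. Proof of Proposition 4

The proof has four steps:

1. Finding linear relations among the samples, and making them one-sided.
2. Using carries to prove uniqueness for almost every $(\omega,\sigma)$.
3. Passing from almost every $\omega$ to every $\omega$.
4. Removing the offset.

**Step 1.** A *relation* for $(\omega,\sigma,S)$ is a sequence $c\in\ell^2(\mathbb Z^\nu)$, supported on $\{k:\omega+k\in\Omega\}$, such that $\sum_kc_kF_{\omega,\sigma}[k]=0$ for all test functions $F\in\mathcal B(S)$.

Let $G_N(S)$ be the set of $(\omega,\sigma)$ admitting a relation with $c_0=1$ and $\|c\|_2\le N$. The samples of a test function depend continuously in $\ell^2$ on $(\omega,\sigma)$. Hence $G_N(S)$ is closed in $\mathbb Z_2^\nu\times J$, by weak compactness.

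**Lemma 5.** *If $S$ is subcritical and $\sigma\in J$, then almost every $\omega$ admits a nonzero relation.*

*Proof.* Fix $0<2\alpha<\mu(\Omega)-K|S|$, and let $L$ be a large power of two. Write $F^L_{\omega,\sigma}$ for the samples obtained by replacing $\phi(\cdot)$ with $\phi(\cdot\bmod L)$. By (3), this changes $\phi$ by at most $1/L$. If $F$ is $L$-periodic, so are these samples.

The $L$-periodic members of $\mathcal B(S)$ form a space of dimension at most $KL^\nu|S_{1/L}|$. Restrict their samples $F^L_{0,\sigma}$ to the $\mu(\Omega)L^\nu$ indices of one period that lie in $\Omega$. Let $\Pi$ project onto the orthogonal complement of these vectors. Its trace is at least $2\alpha L^\nu$, so $\Pi_{jj}\ge\alpha$ for at least $\alpha L^\nu$ indices $j$.

For such $j$, conjugate column $j$ of $\Pi$, divide by $\Pi_{jj}$, and shift it cyclically by $j$. This gives a vector $c^L$ on $[-L/2,L/2)^\nu$ with $c^L_0=1$ and $\|c^L\|_2^2\le1/\alpha$. It annihilates $F^L_{\omega,\sigma}$ for all periodic $F$ and all $\omega\equiv j\pmod L$.

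These $\omega$ have measure at least $\alpha$. So do the $\omega$ that occur for infinitely many $L$. Fix one of the latter, and let $c$ be a weak limit of its vectors $c^L$.

Given a test function $F$, apply $c^L$ to its periodization, whose samples are $\sum_jF^L_{\omega,\sigma}[k+Lj]$. Restricted to the box, these converge in $\ell^1$ to $F_{\omega,\sigma}$, by the decay of $F$. Thus $c$ is a relation with $c_0=1$.

The set of $\omega$ admitting a nonzero relation has positive measure and is invariant under the dense subgroup $\mathbb Z^\nu$. It therefore has full measure. ∎

The next multiplier isolates one sample from all others, except those in a strip strictly to its left.

**Lemma 6.** *Fix $\delta$, and in the planar scheme fix $\omega_2\notin\mathbb Z$. There are $\eta,\gamma,C>0$ with the following property. For all large $\ell$, uniformly in $\omega_1$ and $\sigma$, there is a scalar test function $h$ with spectrum in $[-\delta,\delta]^\nu$ such that*
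$$h(z_0)=1,\qquad\sum_{k\ne0,\ k_1\notin[-\ell,-\eta\ell]}|h(z_k)|\le Ce^{-\gamma\ell}.$$

*Proof.* We treat the plane. For line schemes, delete the second coordinate and use that the $x_k$ are distinct integers.

Take a Schwartz function $\kappa$ with $\kappa(0)=1$ and spectrum in $[-\delta/8,\delta/8]^2$. Choose a power of two $\Delta$ so large that the matrix $[\kappa(z-z')]$ is within $1/2$ of the identity on $\ell^\infty$, for every set that is $\Delta$-separated in the maximum norm. On such a set, data bounded by 1 can be interpolated by a function with this spectrum and with uniformly bounded supremum.

Let $a=\eta\ell$ and $b=\ell/2$, with $\eta\le1/4$, and put $\chi(x)=\sqrt{(x+a)(x+b)}$. For $-a<x\le a$,
$$\chi'(x)\ge\frac12\sqrt{\frac{x+b}{x+a}}\ge\frac1{4\sqrt\eta}.\tag{7}$$
For $|x_k|\le a$, let $\tilde z_k=(\chi(x_k),y_k)$.

Split the rows $v$ into groups of $\Delta$ consecutive ones, each starting where $\omega_2+v\equiv0\pmod\Delta$. We have three separation facts.

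- Within a group, the abscissas $x_k$ differ by at least $1/\Delta$, by (3).
- Between non-adjacent groups, the ordinates differ by at least $\Delta$.
- Every $z_k$ with $k\ne0$ has $|y_k-y_0|\ge\Delta$ or $|x_k-x_0|\ge\gamma_0$, where $\gamma_0=\gamma_0(\omega_2,\Delta)>0$. This holds because $\phi(\omega_2+v)\not\equiv\phi(\omega_2)\pmod1$ for $0<|v|\le\Delta$.

Divide the indices $k\neq0$ with $|x_k|\le a$ into classes $I_0,I_1$ by the parity of their group. By (7), for small $\eta$ and large $\ell$, each set
$$\{\tilde z_k:k\in I_i\}\cup\{(\pm\chi(x_0),y_0)\}$$
is $\Delta$-separated. Let $H_i$ interpolate 0 on the first part and 1 at the last two points. Put
$$H(x,y)=\prod_{i=0,1}H_i(x,y)H_i(-x,y).$$
This function is uniformly bounded, is even in $x$, and has spectrum in $[-\delta/2,\delta/2]^2$.

By evenness, $H(\chi(x),y)$ is entire. With $\zeta=x+(a+b)/2$ we have $(\zeta-\chi)(\zeta+\chi)=(b-a)^2/4$, so $|\operatorname{Im}\chi|\le|\operatorname{Im}x|+(b-a)/2$ for complex $x$. By the Paley–Wiener–Schwartz theorem, $H(\chi(x),y)$ is a bounded function with spectrum in $[-\delta/2,\delta/2]^2$. Define
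$$h(x,y)=H(\chi(x),y)\,w_m(x-x_0)\,w_2(y-y_0),\qquad m=\lfloor\delta a/4\rfloor.$$

Then $h(z_0)=1$, and $h(z_k)=0$ for $k\in I_0\cup I_1$. Every other index in the sum has $x_k>a$ or $x_k\le-b$. There $\chi$ is real, so the first factor is uniformly bounded. Also $|x_k-x_0|\ge a/2$, so (4) bounds the sum by $Cm^22^{-m}$. ∎

**Step 2.** We now use the carries.

**Lemma 7.** *For almost every $(\omega,\sigma)$ the following holds. If $F\in\mathcal B(S)$ has $F_{\omega,\sigma}=0$, and some relation for $(\omega,\sigma,S_\delta)$ has $c_k\ne0$, then $F_{\omega,\tau}[k]=0$ for every $\tau\in J$.*

*Proof.* By covariance it suffices to treat $k=0$ and almost every point of $G_N=G_N(S_\delta)$, for each integer $N$. For $r>q$, define
$$T_r(\omega,\sigma)=(\omega+2^r\mathbf e_1,\ \sigma-2^{-r-1}),$$
$$W_{r,q}=\{(\omega,\sigma):\omega_1\bmod2^{r+2}\in[2^r,2^r+2^{r-q})\}.$$

We claim that, for each $q$, almost every point of $G_N$ lies in $W_{r,q}\cap T_r^{-1}G_N$ for infinitely many $r$. Let $Y\subset G_N$ be the set where this fails for all $r\ge r_0$. Then $Y\cap W_{r,q}\cap T_r^{-1}Y$ is empty for $r\ge r_0$.

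The translations $T_r$ tend to the identity of $\mathbb Z_2^\nu\times\mathbb R$, so $|Y\setminus T_r^{-1}Y|\to0$ in product measure. The set $W_{r,q}$ prescribes $q+2$ digits whose positions tend to infinity. Approximating $Y$ by sets that depend on $\sigma$ and finitely many digits gives $|Y\cap W_{r,q}|\to2^{-q-2}|Y|$. Hence $|Y|=0$, which proves the claim.

Fix a point satisfying the claim for all $q$, with $\omega_2\notin\mathbb Z$ in the planar case. Take $\eta$ from Lemma 6, $q$ with $2^{-q}\le\eta$, and a large $r$ given by the claim. Put $\ell=2^r$ and $(\omega',\sigma')=T_r(\omega,\sigma)$. For large $r$, adding $2^r$ preserves each $\Omega_i$.

Write $\omega_1=j+2^r+2^{r+2}\zeta$ with $0\le j<2^{r-q}$. If $-\ell\le u\le-\eta\ell$, then $0\le j+2^r+u<2^r$. So (3) gives
$$\phi(\omega_1'+u)=\phi(\omega_1+u)+2^{-r-1}.$$
At $u=0$ there is a carry, and $\phi(\omega'_1)=\phi(\omega_1)-2^{-r-2}$. Therefore
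$$F_{\omega',\sigma'}[k]=F_{\omega,\sigma}[k]=0\quad\text{for }-\ell\le k_1\le-\eta\ell,$$
$$F_{\omega',\sigma'}[0]=F_{\omega,\,\sigma-3\cdot2^{-r-2}}[0].$$

Take $h$ from Lemma 6 for $(\omega',\sigma')$, and apply the relation at $(\omega',\sigma')\in G_N$ to the test function $hF$. This yields
$$\big|F_{\omega,\,\sigma-3\cdot2^{-r-2}}[0]\big|\le CN\|F\|_\infty e^{-\gamma2^r}$$
for infinitely many $r$. The analytic function $\tau\mapsto F_{\omega,\tau}[0]$ thus has a zero of infinite order at $\sigma$, and vanishes identically. ∎

**Lemma 8.** *In the planar scheme, (L1) and (L2), let $S$ be subcritical. For almost every $(\omega,\sigma)$, the only $F\in\mathcal B(S)$ with $F_{\omega,\sigma}=0$ is zero.*

*Proof.* Choose $\delta$ with $S_\delta$ subcritical. Apply Lemma 5 to $S_\delta$, and then Lemma 7.

*Planar scheme.* Let $G=\bigcup_NG_N(S_\delta)$. Almost surely $(\omega+k,\sigma)\in G$ for some $k=(u,v)$. By Poincaré recurrence in the direction $\mathbf e_2$, this holds for infinitely many $v$ with the same $u$. For each of them, Lemma 7 and analyticity give $F(x_k,\cdot)=0$. When $\omega_2\notin\mathbb Z$, these $x_k$ are distinct points of $[u,u+1]$. Hence $F=0$.

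*Line schemes.* Let $c$ be a nonzero relation. We first show that a scalar $g\in\mathcal B(S)$ vanishing on $\operatorname{supp}c$ is zero.

Fix a vector $\mathbf v$ with $\mathbf v\cdot\psi^i\not\equiv0$ for all $i$. Almost surely, these functions are nonzero at every $\phi(\omega+k)+\sigma$. Suppose $g\ne0$, and let $j$ be its order of vanishing at some $k_0\in\operatorname{supp}c$. Since $S$ is an interval,
$$g(x)(x-k_0)^{-j}w_2(x-k_0)\,\mathbf v$$
is a test function in $\mathcal B(S_\delta)$. It has exactly one nonzero sample on $\operatorname{supp}c$, which contradicts the relation.

By Lemma 7, $F(k)\cdot\psi^i\equiv0$ whenever $k\in\operatorname{supp}c$ and $\omega+k\in\Omega_i$. In (L1), all components of $F$ therefore vanish on $\operatorname{supp}c$, so $F=0$.

In (L2), the first three components vanish on $\operatorname{supp}c$, so they are zero. Component $3+i$ then vanishes on a periodic set of integers of density $\mu(\Omega_i)>|S|$. It is zero by Jensen's formula. ∎

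**Step 3.** One function with zero samples generates many localized ones.

**Lemma 9.** *Let $F\in\mathcal B(S)$ have $\|F\|_\infty\le1$ and $|F(z^*)|\ge1/2$. For $D\ge2$, let $\mathcal K_D\subset\mathcal B(S_\delta)$ consist of the functions*
$$H(z)=F(z)\,q(z)\prod_iw_{2D}(z_i-z_i^*),$$
*where $q$ is a polynomial of degree at most $D$ in each variable. Then $\dim\mathcal K_D=(D+1)^\nu$. There is $M$, independent of $F$, $z^*$ and $D$, such that*
$$|H(z)|\le\Big(\frac{MD}{|z-z^*|_\infty}\Big)^D\|H\|_\infty\qquad(H\in\mathcal K_D,\ z\in\mathbb R^\nu).\tag{8}$$

*Proof.* The dimension is clear, since $F$ is entire and nonzero. Take $z^*=0$. On the torus $|z_i|=D$ we have $|H|\le e^{CD}\|H\|_\infty$. By subharmonicity, the geometric mean of $|F\prod_iw_{2D}|$ there is at least $1/2$. So the geometric mean of $|q|$ is at most $2e^{CD}\|H\|_\infty$.

Mahler's inequality [16] bounds the sum of the absolute values of the coefficients of $q(D\,\cdot)$ by $2^{\nu D}$ times this mean. Hence
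$$|q(z)|\le e^{C'D}\|H\|_\infty\prod_i\max(1,|z_i|/D)^D.$$
Now (8) follows from (4) and the inequality
$$\max(1,x)\min\Big(1,\frac2{\delta x}\Big)^2\le\min\Big(\frac2\delta,\frac4{\delta^2x}\Big),$$
applied with $x=|z_i|/D$. ∎

**Lemma 10.** *If $E_\sigma(S)\ne\emptyset$, then $\mu(E_\sigma(S_\delta))>0$.*

*Proof.* Take $\omega$ and $F$ as in (5), and form $\mathcal K_D$ with $z^*\in[0,1]^\nu$. All its members have zero samples. Let $N_D$ be the set of $k$ such that some nonzero $H\in\mathcal K_D$ attains its maximum modulus in $k+[0,1]^\nu$. For $k\in N_D$ we have $\omega+k\in E_\sigma(S_\delta)$, and (8) gives $|k|_\infty\le MD+1$.

By Bernstein's inequality there is a finite set $Z\subset[0,1]^\nu$, independent of $D$, such that $H=0$ on $k+Z$ implies $|H|\le\frac12\|H\|_\infty$ on $k+[0,1]^\nu$. So no nonzero $H\in\mathcal K_D$ vanishes on $N_D+Z$. It follows that
$$K\cdot\#Z\cdot\#N_D\ge(D+1)^\nu.$$
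Thus $N_D$ occupies a proportion of its box that is bounded below. The points $\omega+k$, with $k$ in growing boxes, equidistribute in $\mathbb Z_2^\nu$. Since $E_\sigma(S_\delta)$ is closed, it has positive measure. ∎

Apply Lemma 8 to $S_\delta$, and use Fubini's theorem and Lemma 10. In the planar scheme, (L1) and (L2), each subcritical $S$ is then sampled at almost every offset. In the plane, the offset is a translation, so that case of Proposition 4 is proved.

**Step 4.** For line schemes the offset changes the temporal functions, so one more argument is needed.

**Lemma 11.** *In any line scheme, if $S_{2\delta}$ is subcritical and is sampled at some offset $\sigma_1\in J$, then $S$ is sampled at offset $0$.*

*Proof.* Let $L$ be a large power of two, and let $V_L$ be the $L$-periodic members of $\mathcal B(S_{2\delta})$. Then $\dim V_L\le L$. Since $|S_{2\delta}|<1$, the formula $\|F\|_L^2=\sum_{0\le k<L}|F(k)|^2$ defines a norm on $V_L$. Put
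$$\Phi_\tau F=(F_{0,\tau}[k])_{0\le k<L},\qquad\Gamma(\tau)=\det(\Phi_{\bar\tau}^*\Phi_\tau).$$
On $|\tau|\le20\rho$, the function $\Gamma$ is holomorphic, $\|\Phi_\tau\|\le C$, and $|\Gamma|\le e^{CL}$.

*Lower bound.* Replacing $\phi(k)$ by $\phi(k\bmod L)$ changes a sample by $O(\|F\|_\infty/L)$. So (6) gives
$$\|F\|_L\le\sqrt L\,\|F\|_\infty\le C\sqrt L\,\|\Phi_{\sigma_1}F\|_2,$$
and $\Gamma(\sigma_1)\ge e^{-CL\log L}$.

We use Cartan's estimate [17, Lecture 11]. If $g$ is holomorphic on $|z|\le2eR$, $|g(0)|=1$ and $0<\eta<1$, then
$$\log|g|\ge-C\log(C/\eta)\,\log\max|g|$$
on $|z|\le R$, outside discs whose radii sum to at most $\eta R$. Apply this to $\Gamma(\sigma_1+\cdot)/\Gamma(\sigma_1)$ with $R=2\rho$ and $\eta=L^{-2}$. We obtain
$$\Gamma(\tau)\ge e^{-CL\log^2L}\quad\text{on }[0,1/L],\text{ outside a set of length }O(L^{-2}).\tag{9}$$

*Upper bound.* Suppose $E_0(S)\ne\emptyset$. By Lemma 10, $\beta=\mu(E_0(S_\delta))/8$ is positive. Consider the points $\omega=j+L\zeta$ of $E_0(S_\delta)$ with $\beta L\le j\le(1-\beta)L$. They form a compact set of measure at least $4\beta$. The corresponding numbers $\tau=\phi(\zeta)/L$ fill a subset of $[0,1/L]$ of length at least $4\beta/L$.

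For each such $\omega$, apply Lemma 9 to a function in $\mathcal B(S_\delta)$ satisfying (5), with $D=\lfloor\beta L/(4M)\rfloor$. Translate the resulting space to the right by $j$. By covariance and (3), its members $H$ satisfy $H_{0,\tau}[k]=0$ for $0\le k<L$. By (8),
$$\sum_{k\notin[0,L)}|H(k)|\le C2^{-D}\|H\|_\infty\le C2^{-D}\|H\|_{\ell^2(\mathbb Z)}.$$
The last inequality holds because the spectrum lies in an interval of length less than one.

The periodization $\tilde H\in V_L$ therefore satisfies
$$\|\tilde H\|_L\ge\tfrac12\|H\|_{\ell^2},\qquad\|\Phi_\tau\tilde H\|_2\le C2^{-D}\|H\|_{\ell^2}.$$
So $\Phi_\tau$ has at least $D+1$ singular values below $C2^{-D}$. Hence $\Gamma(\tau)\le e^{-\gamma L^2}$ for some $\gamma>0$, on a set of length at least $4\beta/L$. This contradicts (9). ∎

Lemma 11 settles (L1) and (L2).

For (L3) and $\sigma\neq0$, an invertible linear map independent of $i$ sends $\psi^i(y+\sigma)$ to
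$$\big(1,y,y^2,y^3,(\sigma^{-3}(y+\sigma-\xi_j)^3\mathbf 1_{i>j})_j\big).$$
As $\sigma\to\infty$, this converges uniformly on $[0,1]$ to $(1,y,y^2,y^3,(\mathbf 1_{i>j})_j)$, which is (L2) in another basis. Inequality (6) survives small uniform perturbations of the $\psi^i$. So in (L3), a subcritical $S_{2\delta}$ is sampled at some large offset $\sigma_1$. The $\psi^i$ are polynomials, so we may take $\rho>\sigma_1$ and apply Lemma 11. This proves Proposition 4. ∎

### C. Proofs of Theorems 1 and 2

In this section $\kappa(z)=\prod_iw_2(z_i)$, and $\delta$ is small enough that the enlarged spectra remain subcritical.

*Proof of Theorem 2.* Apply (6) for $S_\delta$ to $F\kappa(\cdot-z)$. This gives
$$|F(z)|^2\le C\sum_k|F(z_k)|^2|\kappa(z_k-z)|^2.$$
Integration in $z$ gives the lower bound. The upper bound is the Plancherel–Pólya inequality, since every unit square contains boundedly many $z_k$. ∎

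The ends of the scan require a one-sided form of uniqueness.

**Lemma 12.** *In the schemes of Proposition 4, let $S$ be subcritical and $F\in\mathcal B(S)$. If $F_{\omega,0}[k]=0$ for all $k_1\ge1$, or for all $k_1\le-1$, then $F=0$.*

*Proof.* Consider the first case; the second is symmetric. For large $x'$, apply (6) for $S_\delta$ to $F\cdot w_m(x-x')$, where $x$ is the first coordinate and $m=\lfloor\delta x'/4\rfloor$. By (4), $|F|\le C2^{-m}\|F\|_\infty$ at abscissa $x'$. So $F$ decays exponentially as $x\to+\infty$.

A nonzero bounded function $g$ of exponential type satisfies $\int\log|g(x)|\,(1+x^2)^{-1}dx>-\infty$ [17]. Hence $F=0$. ∎

*Proof of Theorem 1.* We express the samples in (2) through a rescaled function $G$, in three ways.

(R1) For $\mathcal U=\mathcal C_d$, let $2^a\le d<2^{a+1}$ and $2^b=P/2^a$. Put
$$G(x,y)=F\big(2^{-a}x+\tfrac1{2P},\ 2^{-b}y\big).$$
Write $p=2^bu+j$ with $0\le j<2^b$, and let $v=2^b\phi(j)$, so that $\phi(v)=j/2^b$. By (3), the samples are the planar samples $G_{0,0}[(u,v)]$ with $0\le u<2^a$ and $0\le v<2^b$. The spectrum lies in
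$$[-d2^{-a-1},d2^{-a-1}]\times[0,n2^{-b}]\subset[-1,1]^2,$$
which has area $dn/P$.

(R2) For $\mathcal U=\mathcal C_d$, write $F(t,y)=G(Pt-\frac12)\cdot(e(ly))_{0\le l<n}$. The samples are $G_{0,0}[p]$, $0\le p<P$, in a scheme (L1) with $K=n$. The spectrum lies in $[-d/(2P),d/(2P)]$.

(R3) For a basis $\psi$ of $\mathcal U$, write $F(t,y)=G(Py)\cdot\psi(t)$. With $k=P\phi(p)$, the samples are $G(k)\cdot\psi(\phi(k)+\frac1{2P})$, $0\le k<P$. The spectrum lies in $[0,n/P]$. We use an orthonormal basis in case (b) and the truncated power basis in case (c).

The upper bound follows from (R1) and the periodic Plancherel–Pólya inequality in case (a). In cases (b) and (c), it follows from (R3) and Parseval's identity.

Suppose the lower bound fails. Then there is an admissible sequence with $P\to\infty$ and $\|F\|_{L^2}=1$ for which the middle term of (2) tends to zero. After passing to a subsequence, we obtain one scheme and one subcritical $S$ containing all the spectra, as follows.

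- In case (b), use (R3). The dimension is constant and the orthonormal bases converge, which gives a scheme (L1).
- In case (c), use (R3) and (L3). Choose $\Omega_i$ so that $\phi(\Omega_i)$ lies in the interior of the $i$th knot interval and nearly fills it. Then $S=[0,(1-\epsilon)/d]$ is subcritical.
- In case (a), constant $d$ falls under (b). For constant $n$, use (R2). If $d,n\to\infty$, use (R1) and let the rectangles converge. Take $S$ symmetric in the first coordinate.

In (R1) and (R3), $G$ is periodic in the angular variable. In (R1) and (R2), it is invariant under reflection at both ends of the time interval. Extend the samples by these symmetries to values $g_\lambda$ at locations $\lambda$. The original domain $\mathcal R$ of $G$ is a fundamental domain of volume $P$. Since $\kappa$ is even in each variable,
$$\int_{\mathcal R}\sum_\lambda|g_\lambda\,\kappa(\lambda-z)|^2dz=\|\kappa\|_2^2\sum_p|F(t_p,\phi(p))|^2=o(1)\int_{\mathcal R}|G|^2.$$
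So for a suitable $z$, the function $H=G\kappa(\cdot-z)\in\mathcal B(S_\delta)$ is nonzero, and all its extended samples are $o(\|H\|_\infty)$.

Normalize so that $\|H\|_\infty=1$. After composing with a symmetry, we may assume the maximum is attained in $\mathcal R$. Let $j\in\mathbb Z^\nu$ be the integer part of that point. Along a subsequence, $j\to\omega$ in $\mathbb Z_2^\nu$ and $H(\cdot+j)\to H_\infty\ne0$ locally uniformly.

Periodic extension changes $\phi$ by at most $1/P$ in (R3), and by at most $2^{-b}\le1/n$ in (R1). These errors vanish in the limit, as does the shift $1/(2P)$.

In (R3), all samples $(H_\infty)_{\omega,0}[k]$ are therefore zero. In (R1) and (R2), the time interval extends arbitrarily far on at least one side of $j_1$. So the samples vanish for all $k_1\ge1$ or for all $k_1\le-1$. Lemma 12 gives $H_\infty=0$, a contradiction. ∎

### D. Proof of Theorem 3

**Part (i).** Let $\mathrm v$ be a 2-adic valuation on the algebraic numbers, with $\mathrm v(2)=1$. For a power of two $N$ and $0<|j|<N$, we have the standard identity
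$$\mathrm v\big(1-e(j/N)\big)=2^{\mathrm v(j)+1}/N.\tag{10}$$

Call a family of distinct numbers $(Z_i)_{i\in\mathbb Z/P}$ *regular* if $\mathrm v(Z_i-Z_{i'})$ is a strictly increasing function of $\mathrm v(i-i')$. For such a family and $N\mid P$, let $L_0,\dots,L_{N-1}$ be the Lagrange polynomials for the nodes $Z_0,\dots,Z_{N-1}$.

Put $j_0=i\bmod N$. The sum of $\mathrm v(Z_i-Z_{j'})$ over $0\le j'<N$, $j'\ne j_0$, does not depend on $i$, because $i-j'$ runs through the nonzero residues modulo $N$. Therefore
$$\mathrm v(L_{j_0}(Z_i))=0,\qquad\mathrm v(L_j(Z_i))=\mathrm v(Z_i-Z_{j_0})-\mathrm v(Z_i-Z_j)>0\quad(j\ne j_0).\tag{11}$$

The space $\mathcal C_d\otimes\mathcal T_n$ consists of the polynomials of degree less than $d$ in $X=2\cos\pi t$ and less than $n$ in $Y=e(y)$. By (10), the nodes $Y_p$ are regular with labels $P\phi(p)$. The product formula for a difference of cosines and (10) give
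$$\mathrm v(X_p-X_{p'})=\big(2^{\mathrm v(p-p')}+2^{\mathrm v(p+p'+1)}\big)/P.$$
Exactly one of $p-p'$ and $p+p'+1$ is even, and for $p\ne p'$ neither is divisible by $2P$. So the $X_p$ are regular with labels $p(p+1)/2\bmod P$.

The residue $P\phi(p)\bmod n$ determines the block $[ld,(l+1)d)$ containing $p$. For distinct $p,p'$ in that block, neither $p-p'$ nor $p+p'+1$ is divisible by $2d$. Hence
$$p\mapsto\big(p(p+1)/2\bmod d,\ \ P\phi(p)\bmod n\big)$$
is a bijection.

By (11), the sampling matrix in the product Lagrange basis has exactly one entry of valuation zero in each row and column. All other entries have positive valuation. Its determinant has valuation zero, so $A>0$.

For the upper bound, note that $P/2-2$ and $P/2+1$ are binary palindromes. Their sample points differ by $(3/P,3/P)$. In the orthonormal cosine-exponential basis, the corresponding rows of the square sampling matrix, scaled by $P^{-1/2}$, differ in norm by at most $C(d+n)/P$. Hence $\sqrt A\le C(d+n)/P\le2C/\min(d,n)$.

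**Part (ii).** There are infinitely many $q\ge1$ with $q|q\alpha-a|<1/\sqrt5$ for some integer $a$. This is Hurwitz's theorem for irrational $\alpha$, and is trivial for rational $\alpha$.

Let $P$ be the power of two in $[q^2,2q^2)$, and put
$$n=q+1,\qquad d=\lfloor\lambda P/n\rfloor,\qquad\beta=P(q\alpha-a).$$
For some $\gamma>0$ and all large $q$, we have $|\beta|\le(1-\gamma)d$. Fix a nonzero $b\in C_c^\infty(0,1)$ and set
$$F_0(t,y)=b(t)\Big[e(-\beta t/2)\,e(qy)-e\big(\beta t/2-\beta/(2P)\big)\Big].$$
Then $F_0(t_p,\alpha p)=0$ for every $p$, and $\|F_0\|^2=2\|b\|^2$.

For $k\ge d$, the $k$th cosine coefficient of $b(t)e(\pm\beta t/2)$ is $O_N((k-|\beta|)^{-N})$ for every $N$. Truncating the cosine series gives $F\in\mathcal C_d\otimes\mathcal T_n$ with $\|F-F_0\|_\infty=O_N(d^{-N})$ for every $N$. Since $d\asymp\sqrt P$, the constant $A$ decays faster than every power of $P$. Taking $F=1$ shows that $B\ge1$. ∎
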